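# Measuring the Failure of Memory Words

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a stationary ergodic process on a finite or countable alphabet with at least two letters, and a set of words $S$, let $\Gamma(S)$ be the supremum of the change in the conditional probability of a next letter when a word of $S$ is extended into the past. Morvai and Weiss gave a universal test for $\Gamma(S)=0$. We determine which functions of $\Gamma(S)$ can be consistently estimated from one sample path. For every infinite $S$, nothing beyond their test is possible: the function must be constant on the positive values. However, $\Gamma(S)$ can then be estimated within a factor of two, though within no smaller factor, and for $0\le a\le b<1$ one can test $\Gamma(S)\le a$ against $\Gamma(S)>b$ if and only if $b\ge 2a$. For finite nonempty $S$, the estimable functions are those continuous at the positive values that $\Gamma(S)$ can take.**

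***Index Terms*—Memory words, stationary processes, tolerant testing, universal estimation**

## I. Introduction

A word is a memory word of a stationary process if, once it has been seen, the earlier past gives no further information about the next letter. Morvai and Weiss [6] showed that for any set $S$ one can eventually decide, from one path of an arbitrary stationary ergodic process, whether all positive probability words of $S$ are memory words. This extended their test for a single word [5]. They introduce a number $\Gamma(S)$ that measures the failure of $S$, and an empirical version whose lower limit is at least $\Gamma(S)$. When their test rejects, it is natural to ask how large the failure is. Does the empirical version converge to $\Gamma(S)$? If not, what can any method learn about this number?

We answer these questions for every $S$, on any finite or countable alphabet with at least two letters. Our main result is a converse to the theorem of [6]. If $S$ is infinite, the only thing that can be learned exactly about $\Gamma(S)$ is whether it is zero. Approximate information is available, and its limit does not depend on the infinite set $S$: the best approximation factor is two, and a minor variant of the statistic of [6] attains it. This covers the set of all letters of an infinite alphabet, where $\Gamma$ measures the failure of the Markov property. It also covers $\{0,01,011,\dots\}$, where $\Gamma$ measures the failure of a binary process to renew at $0$. For finite $S$, in contrast, $\Gamma(S)$ can be estimated consistently. Our definition of $\Gamma$ agrees with that of [6] for binary processes and for processes of full support; Remark 1 describes the difference elsewhere.

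The constant has a simple origin. The extensions of a word $w$ make a range of predictions, and the sample reveals the diameter of this range. But $\Gamma$ is the radius of the range about the average prediction $p(\cdot|w)$. For a rare word, that average can be decided by stretches of the process that have not yet been observed. So the average may appear to lie at an end of the range when it really lies in the middle.

The closest earlier negative results concern minimal memory words [6], the finitarily Markovian property [4], and context trees. For context trees on finite alphabets, Gallo and Leonardi [2] obtain one-sided confidence bounds, and prove impossibility results by finding functionals with no point of continuity. That method cannot rule out estimating $\Gamma(S)$, which is lower semicontinuous. D. Ryabko [10] characterized the finite alphabet hypotheses that can be tested against their complements at a prescribed level. Mixtures of ergodic processes are central to his criterion, as they are here. Deceiving an estimator at infinitely many times by successive small changes of the process is a classical device [9], [7]. Tests with a gap between the hypotheses are called tolerant tests in [8]. Our positive results use standard martingale estimates, close to those of [2], [5]. The main work is the construction in Proposition 1.

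## II. Results

The alphabet $\mathcal X$ is finite or countable and contains the letters $0$ and $1$. The set of words, including the empty word, is $\mathcal X^*$. For a stationary law $P$, write $p(v)$ for the probability of the word $v$, and $p(x|v)=p(vx)/p(v)$. Other laws are treated likewise, with the corresponding lower case letter. A law has *full support* if $p(v)>0$ for all $v$.

*Definition 1:* For $S\subseteq\mathcal X^*$ let
$$\Gamma(S)=\sup|p(x|w)-p(x|zw)|,\qquad \Delta(S)=\sup\big(p(x|zw)-p(x|z'w)\big).$$
The suprema are over $w\in S$, $x\in\mathcal X$ and $z,z'\in\mathcal X^*$ for which the conditioning words have positive probability. An empty supremum is zero. We write $\Gamma_P(S)$ when the law needs to be named.

Clearly $\Gamma(S)\le\Delta(S)\le2\Gamma(S)$.

*Remark 1:* In [6] the supremum defining $\Gamma$ is further restricted by $p(zwx)>0$. The two versions vanish together. They coincide for binary processes and for processes of full support. Our impossibility proofs use only processes of full support, so they apply to both versions. Our positive results are stated for Definition 1.

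*Definition 2:* A real function of the law is *estimable* if some statistics $h_n(X_1,\dots,X_n)$ converge to it almost surely for every stationary ergodic process. A *test* of one hypothesis against another is a sequence of YES/NO statistics that is eventually almost surely YES for each stationary ergodic process satisfying the first, and NO for each satisfying the second.

Let $N_n(w)$ count the times $j\le n$ at which $X_1\dots X_{j-1}$ ends in $w$. Let $\hat p_n(x|w)$ be the fraction of these times with $X_j=x$. Call $w$ *frequent* if $N_n(w)\ge n^{3/4}$. Define $\hat\Gamma_n(S)$ and $\hat\Delta_n(S)$ as in Definition 1, with $\hat p_n$ in place of $p$, using only frequent conditioning words. Up to counting conventions and the restriction in Remark 1, $\hat\Gamma_n$ is the statistic of [6].

*Theorem 1:* For every stationary ergodic process and every $S$, almost surely,
$$\hat\Gamma_n(S)\le\hat\Delta_n(S)\le\Delta(S)+2n^{-1/4}\quad\text{eventually},\tag{1}$$
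$\hat\Delta_n(S)\to\Delta(S)$, and
$$\Gamma(S)\le\liminf\hat\Gamma_n(S)\le\limsup\hat\Gamma_n(S)\le2\Gamma(S).\tag{2}$$
If $S$ is finite, then $\hat\Gamma_n(S)\to\Gamma(S)$ almost surely.

*Proof:* Let $\underline p(x|w)$ and $\overline p(x|w)$ be the infimum and supremum of $p(x|zw)$ over $z$ with $p(zw)>0$. By Lemma 1 in the Appendix and the Borel–Cantelli lemma, eventually almost surely
$$\underline p(x|w)-n^{-1/4}\le\hat p_n(x|zw)\le\overline p(x|w)+n^{-1/4}\tag{3}$$
for all $x$ and all frequent $zw$. This gives (1).

By the ergodic theorem, each word $v$ of positive probability is eventually frequent, and $\hat p_n(x|v)\to p(x|v)$. Hence $\liminf\hat\Gamma_n\ge\Gamma$ and $\liminf\hat\Delta_n\ge\Delta$. Together with (1), this proves the convergence of $\hat\Delta_n$ and (2).

For fixed $w$, the convergence of $\hat p_n(x|w)$ is uniform in $x$, by Scheffé's lemma. So for finite $S$, (3) gives $\limsup\hat\Gamma_n\le\Gamma$. ∎

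*Remark 2:* The event (3) does not depend on $S$. Thus the continuity rates $\Delta(\mathcal X^k)$ can be estimated for every stationary ergodic process. Moreover, any hypothesis "$\Delta(\mathcal X^k)\le\epsilon_k$ for all $k$" can be tested against its negation, by checking whether $\hat\Delta_n(\mathcal X^k)\le\epsilon_k+2n^{-1/4}$ for all $k$.

Put $I=(0,1)$ if $S$ and $\mathcal X$ are both finite, and $I=(0,1]$ otherwise. In the first case $\Gamma(S)<1$ for every process. Indeed, there are finitely many pairs $(w,x)$, and $p(x|w)\in\{0,1\}$ forces $p(x|zw)=p(x|w)$. The proof below shows that for nonempty $S$ every value in $I$ occurs.

*Theorem 2:* Let $S$ be nonempty and let $f:[0,1]\to\mathbb R$.

(i) If $S$ is infinite, $f(\Gamma(S))$ is estimable if and only if $f$ is constant on $I$.

(ii) If $S$ is finite, $f(\Gamma(S))$ is estimable if and only if $f$ is continuous on $I$.

The conditions remain necessary if convergence is required only in probability, and only for ergodic processes of full support.

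We prepare the proof with some notation and two constructions.

Give the stationary laws the weak topology. Let $\|P-R\|_n$ be the supremum of $|P(E)-R(E)|$ over events determined by $X_1,\dots,X_n$. The convex sets $\{R:\|R-P\|_n\le\eta\}$ form a neighborhood basis at $P$. Let $\mathcal E$ be the set of ergodic laws of full support. A law is ergodic exactly when, for each word, the variances of its empirical frequencies have infimum zero. So $\mathcal E$ is a $G_\delta$ subset of a Polish space, and has a complete compatible metric. On $\mathcal E$ the function $P\mapsto\Gamma_P(S)$ is a supremum of continuous functions, hence lower semicontinuous.

A *past* is a left infinite sequence $\omega$, and $[v]$ is the set of pasts ending in $v$. Fix a strictly positive probability vector $\pi$ on $\mathcal X$. A transition kernel $g(x|\omega)$ is *regular* if it depends on a bounded number of final letters of $\omega$ and, for some $C$,
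$$C^{-1}\pi(x)\le g(x|\omega)\le C\pi(x)\quad\text{for all }x,\omega.\tag{4}$$
By Doeblin's theorem such a kernel has a unique stationary law, and this law lies in $\mathcal E$. We call it a *regular chain*. All values of $g$ are at most $\lambda=1-C^{-1}\min(\pi(0),\pi(1))<1$. Each $p(\cdot|v)$ is an average of the vectors $g(\cdot|\omega)$, $\omega\in[v]$.

Suppose the conditional probabilities of a stationary law $R$ satisfy (4). Its *$L$-th Markov approximation* is the regular chain with kernel $r(\cdot|\text{last }L\text{ letters})$. It gives $L+1$ consecutive letters the same law as $R$ does.

Vectors on $\mathcal X$ carry the supremum norm. We write $\mathbf 1_x$ for the point mass at $x$, and $e=\mathbf 1_1-\mathbf 1_0$.

*Definition 3:* A nonempty class $\mathcal C$ of regular chains *imitates* a set $T\subseteq[0,1]$ if the following holds. For every $P\in\mathcal C$, every neighborhood $U$ of $P$ and every $\eta>0$, there is a regular chain $P'$ with $\Gamma_{P'}(S)\in T$ such that, for every $n$, some $P''\in\mathcal C\cap U$ satisfies $\|P''-P'\|_n\le\eta$.

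It is essential that $n$ comes after $P'$. An estimator may be given as long as it needs to recognize $P'$.

*Proposition 1:* Let $S$ be infinite, let $0<5\delta\le\epsilon$, and suppose that $\pi(0)=\pi(1)>\epsilon+\delta$. There is a class $\mathcal C$ of regular chains, all satisfying $\Gamma(\mathcal X^*)\le\epsilon+2\delta$, that imitates $\{t\}$ for every $t\in[\epsilon+2\delta,\,2\epsilon-3\delta]$.

*Proof:* We first define the class. Then we plant a large failure at a rare word of $S$, and conceal it by mixing with a process in which that word is much more common.

**Step 1: the class.** By Ramsey's theorem, $S$ contains an infinite set $S_0$ of nonempty words that is a chain or an antichain for the suffix order. For each $w\in S_0$ fix a past $\omega_w\in[w]$. In the chain case, use the same past for all $w$.

For $i\in\{-1,0,1\}$ let
$$J_i=\{\pi+\theta ie:0\le\theta\le\epsilon\}.$$
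Each $J_i$ is convex and contains $\pi$. If $\sigma$ maps pasts to $\{-1,0,1\}$, let $\sigma(v)$ be its value on $[v]$ when it is constant there, and $0$ otherwise. A regular chain belongs to $\mathcal C$ if there are such a function $\sigma$ and a number $\delta'<\delta$ for which:

(a) the set $V$ of words $v$ with $\sigma$ nonconstant on $[v]$ is finite;

(b) $\sigma$ vanishes on $[w]$ for all but finitely many $w\in S_0$;

(c) $p(\cdot|v)$ is within $\delta'$ of $J_{\sigma(v)}$ for every word $v$.

The independent process with marginal $\pi$ belongs to $\mathcal C$. The numbers $\sigma(v)$ and $\sigma(zv)$ never have opposite signs, so (c) gives $\Gamma(\mathcal X^*)\le\epsilon+2\delta$.

Now let $P\in\mathcal C$, $U$, $\eta$ and $t$ be given. Let $g$ be the kernel of $P$, of order $L$. Applying (c) to long words shows that $g(\cdot|\omega)$ is within $\delta'$ of $J_{\sigma(\omega)}$.

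Choose $\alpha>0$ with $\delta'+2\alpha<\delta$. Decrease $\eta$ and choose $n_0$ so that the ball $\{R:\|R-P\|_{n_0}\le2\eta\}$ lies in $U$, and so that on this ball
$$\|r(\cdot|v)-p(\cdot|v)\|\le\alpha\quad\text{for all }v\in V.\tag{5}$$

**Step 2: planting a failure.** Consider a word $w=w_1\dots w_\ell\in S_0$ with $\sigma=0$ on $[w]$. Put $m=\lceil K\log(\ell+1)\rceil$, where $K>0$ will be fixed independently of $w$. Let $u=yw$ be the suffix of $\omega_w$ of length $m+\ell$. Choose $\xi\in\{0,1\}$ so that $\xi u$ is not a suffix of $\omega_w$. Define
$$\tau=\begin{cases}1&\text{on }[w]\setminus[u],\\-1&\text{on }[\xi u],\\0&\text{elsewhere,}\end{cases}\qquad \tilde g=g+\epsilon\tau e.$$
On $[w]$, the kernel $g$ is within $\delta$ of $\pi$. Hence $\tilde g$ is a regular kernel, and $g,\tilde g$ satisfy (4) with a constant $C$ independent of $w$ and $m$. Let $\lambda$ correspond to this $C$, and let $\tilde P$ be the chain with kernel $\tilde g$.

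Write $g(w|\omega)$ for the probability of producing $w$ next, starting from the past $\omega$. This is a product of $\ell$ factors, of which only the first $L$ depend on $\omega$. Thus, with $D=C^{2L}$,
$$D^{-1}p(w)\le g(w|\omega)\le Dp(w).\tag{6}$$

To pass from $g$ to $\tilde g$ we must control overlapping occurrences of $w$. Let $\nu(\omega)$ be the number of $i\in\{1,\dots,\ell-1\}$ such that $\omega w_1\dots w_i$ ends in $w$. After an occurrence of $w$ ending at time $i$, any prescribed $\ell-i$ letters follow with probability at most $\lambda^{\ell-i}$. Therefore
$$\int\nu(\omega)\,\tilde g(w|\omega)\,d\tilde P(\omega)\le\tilde p(w)\sum_{i=1}^{\ell-1}\lambda^{\ell-i}\le\frac{\tilde p(w)}{1-\lambda}.$$
Put $M=\lceil2/(\delta(1-\lambda))\rceil$. The pasts with $\nu\ge M$ contribute at most $\delta\tilde p(w)/2$ to $\int\tilde g(w|\omega)\,d\tilde P$. If $\nu(\omega)<M$, at most $M$ factors of $\tilde g(w|\omega)$ differ from those of $g(w|\omega)$. In that case $\tilde g(w|\omega)\le Ap(w)$, where $A=C^{2M}D$. Integrating over all pasts, and then over $[y]$, gives
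$$\tilde p(w)\le2Ap(w),\qquad \tilde p(u)\le\tfrac\delta2\,\tilde p(w)+\lambda^mAp(w).\tag{7}$$

We also need a lower bound on $\tilde p(w)$. Given $\omega$, let $i\in\{0,\dots,\ell\}$ be least such that $\omega w_1\dots w_i$ ends in $w$. The two kernels agree while $w_1\dots w_i$ is being produced. By (6), $\tilde g$ produces this word with probability at least $p(w)/D$. So under $\tilde P$, an occurrence of $w$ ends at one of the times $0,\dots,\ell$ with at least that probability. Hence
$$(\ell+1)\tilde p(w)\ge p(w)/D.\tag{8}$$

Fix $K$ so large that $\lambda^mAD(\ell+1)\le\delta/2$ for all $\ell\ge1$. Then (7) and (8) give $\tilde p(u)\le\delta\tilde p(w)$. Consequently
$$\tilde p(1|w)\ge\pi(1)-\delta+\epsilon(1-2\delta),\qquad \tilde p(1|\xi u)\le\pi(1)+\delta-\epsilon.$$
Since $\epsilon<1/2$, we obtain
$$\Gamma_{\tilde P}(S)\ge2\epsilon-3\delta\ge t\ge\Gamma_P(S).$$

By Lemma 3, some mixture of $P$ and $\tilde P$ has a Markov approximation $P'$, of order $\max(L,n_0,|u|+1)$, with $\Gamma_{P'}(S)=t$. Its kernel has the form
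$$g'(\cdot|\omega)=g(\cdot|\omega)+\theta(\omega)\tau(\omega)e,\qquad0\le\theta(\omega)\le\epsilon.$$
By (7), $p'(w)\le2Ap(w)$. By Lemma 2, $\|P'-P\|_{n_0}\le\eta$ for all but finitely many choices of $w$.

**Step 3: making $u$ more common.** Extend $u$ periodically to a sequence $(u_j)$. Consider the chain that uses the kernel
$$(1-\alpha)g+\alpha\mathbf 1_{u_j}$$
at time $j$. By Doeblin's theorem it has a version whose law is periodic in time. Averaging over the $|u|$ shifts gives a stationary law $Q$. Each $q(\cdot|v)$ is an average of vectors $(1-\alpha)g(\cdot|\omega)+\alpha\mathbf 1_x$, with $\omega\in[v]$ and $x$ a letter of $u$. In particular, these conditional probabilities satisfy (4) with some constant.

The phase is aligned with $u$ with probability at least $1/|u|$. Given this alignment, each letter of $y$ has conditional probability at least $\alpha$. For the letters of $w$, use $(1-\alpha)s+\alpha\ge s^{1-\alpha}$ and (6). We get
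$$q(u)\ge\frac{\alpha^m}{\ell+m}\left(\frac{p(w)}D\right)^{1-\alpha},$$
and hence
$$\frac{p'(w)}{q(u)}\le2AD\,(\ell+m)\,\alpha^{-m}\,p(w)^\alpha.$$
The factor $(\ell+m)\alpha^{-m}$ is bounded by a fixed polynomial in $\ell$. Also $p(w)^{\alpha/2}\le\lambda^{\alpha\ell/2}$, and $p(w)\to0$ as $w$ runs through $S_0$, by Lemma 2. So the right side tends to zero. We now fix $w$ so that
$$\|P'-P\|_{n_0}\le\eta,\qquad p'(w)\le\alpha\eta\,q(u).\tag{9}$$

**Step 4: returning to $\mathcal C$.** Let $R=(1-\eta)P'+\eta Q$. Then $\|R-P\|_{n_0}\le2\eta$, and $\|R-P'\|_n\le\eta$ for every $n$. We verify (a)–(c) for $R$, with the function $\sigma+\tau$ and the constant $\delta'+2\alpha$.

The supports of $\sigma$ and $\tau$ are disjoint, so their sum takes values in $\{-1,0,1\}$. The function $\tau$ is constant on $[v]$ unless $v$ is a suffix of $u$. This proves (a).

If $S_0$ is an antichain, $[w']$ is disjoint from $[w]$ for every other $w'\in S_0$. If it is a chain, $[w']\subseteq[u]\setminus[\xi u]$ for every $w'\in S_0$ longer than $u$. This proves (b).

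For (c) there are three cases.

- Suppose $v\in V$. Then $p(\cdot|v)$ is within $\delta'$ of $\pi$. By (5), $r(\cdot|v)$ is within $\delta'+\alpha$ of $\pi$.

- Suppose $v\notin V$ and $v$ is a suffix of $u$. Then $\sigma=0$ on $[v]$, because $[v]\supseteq[u]$. So $q(\cdot|v)$ and all $g(\cdot|\omega)$, $\omega\in[v]$, are within $\delta'+\alpha$ of $\pi$. The difference $g'-g$ is supported on $[w]$ and has norm at most one. By (9), its contribution to $r(\cdot|v)$ has norm at most
$$\frac{p'(w)}{r(v)}\le\frac{p'(w)}{\eta\, q(u)}\le\alpha.$$
Thus $r(\cdot|v)$ is within $\delta'+2\alpha$ of $\pi$.

- Otherwise, both $\sigma$ and $\tau$ are constant on $[v]$, and at most one is nonzero. Then $q(\cdot|v)$ and all $g'(\cdot|\omega)$, $\omega\in[v]$, are within $\delta'+\alpha$ of $J_{\sigma(v)+\tau(v)}$. By convexity, so is $r(\cdot|v)$.

Finally, given $n$, let $P''$ be a Markov approximation of $R$ whose order exceeds $n$, $n_0$, $|u|$ and the lengths of the words in $V$. It inherits (c), because $\sigma+\tau$ is constant on cylinders of that length. Hence $P''\in\mathcal C\cap U$ and $\|P''-P'\|_n\le\eta$. ∎

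For finite $S$, only arbitrarily small changes in $\Gamma$ can be concealed.

*Proposition 2:* Let $S$ be finite and nonempty, and let $0<t<1$. For a suitable $\pi$, there is a class of regular chains that imitates every set $T\subseteq[0,1]$ whose closure contains $t$.

*Proof:* Choose $\epsilon\in(t/2,\min(t,1/2))$, and choose $\pi$ with $\pi(0)=\pi(1)>\epsilon$. Let $\mathcal K$ consist of the stationary laws of full support for which
$$p(\cdot|v)=\pi+\theta(v)e,\qquad|\theta(v)|\le\epsilon,\quad\text{for all }v.$$
This class is closed under mixtures and Markov approximations. The function
$$\phi(P)=\epsilon+\max_{w\in S}|\theta(w)|$$
is continuous on $\mathcal K$, and $\Gamma_P(S)\le\phi(P)$. Let $\mathcal C$ be the class of regular chains in $\mathcal K$ with $\phi=t$. It contains an independent process.

Let $P\in\mathcal C$, $U$ and $\eta$ be given. Decrease $\eta$ and choose $n_0$, greater than all lengths in $S$, so that $U$ contains the $\|\cdot\|_{n_0}$-ball of radius $2\eta$ about $P$. By symmetry, assume $\theta(w)=t-\epsilon$ for some $w\in S$. Let $Q_0,Q_1$ be the independent processes with marginals $\pi$ and $\pi+\epsilon e$. Mixing $P$ with $Q_0$ strictly decreases $\phi$. Mixing it with $Q_1$ strictly increases $\theta(w)$.

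There is therefore a $\|\cdot\|_{n_0}$-ball $B$ about $P$, of positive radius at most $\eta$, such that every $P'\in B\cap\mathcal K$ satisfies
$$\phi((1-\eta)P'+\eta Q_0)<t<\phi((1-\eta)P'+\eta Q_1).$$
For such a $P'$, some mixture $Q$ of $Q_0$ and $Q_1$ gives $\phi((1-\eta)P'+\eta Q)=t$. A Markov approximation of this law, of order at least $\max(n,n_0)$, is the required $P''$.

It remains to find a regular chain $P'\in B\cap\mathcal K$ with $\Gamma_{P'}(S)\in T$. Mixing $P$ slightly with $Q_0$ and taking a Markov approximation gives a chain in $B\cap\mathcal K$ with $\Gamma(S)<t$. Using $Q_1$ instead gives a chain in the interior of $B$ with $\theta(w)>t-\epsilon$. Change its kernel to $\pi-\epsilon e$ on $[zw]$. By Lemma 2, if $z$ is long enough, the new chain is still in $B$ and still has $\theta(w)>t-\epsilon$. Since now $\theta(zw)=-\epsilon$, it has $\Gamma(S)>t$. By Lemma 3, regular chains in $B\cap\mathcal K$ attain every value of $\Gamma(S)$ in a neighborhood of $t$. ∎

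*Proof of Theorem 2:* For sufficiency, output $f(0)$ when $\hat\Gamma_n(S)\le2n^{-1/4}$. Otherwise, output the constant value of $f$ on $I$ in case (i), and $f(\hat\Gamma_n(S))$ in case (ii). Theorem 1 shows that this estimator is consistent.

For necessity, suppose $h_n\to f(\Gamma(S))$ in probability for every law in $\mathcal E$. We claim that if one class imitates both $\{t\}$ and $T$, then
$$\inf_{t'\in T}|f(t')-f(t)|=0.\tag{10}$$
Suppose instead that the infimum exceeds $2c>0$. Apply Lemma 4 to the events $\{|h_n-f(t)|<c\}$ and $\{|h_n-f(t)|>2c\}$. It yields a law in $\mathcal E$ under which $h_n$ does not converge in probability to a constant. This contradiction proves (10).

If $S$ is finite, (10) and Proposition 2 show that $f$ is continuous on $(0,1)$. If $S$ is infinite, apply Proposition 1 with $\delta$ arbitrarily small. It shows that $f$ is constant on $(\epsilon,2\epsilon)$ for every $\epsilon\in(0,1/2)$, and therefore on $(0,1)$.

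It remains to prove continuity at $1$ when $S$ or $\mathcal X$ is infinite. Fix any $\pi$. We first show that every neighborhood of a regular chain $P$ contains regular chains with $\Gamma(S)$ arbitrarily close to $1$.

Fix $s<1$ close to $1$. We can find a regular chain arbitrarily near $P$, a word $w\in S$ and a letter $x$ such that $p(x|w)\le1-s$. If $\mathcal X$ is infinite, keep $P$ and take a sufficiently rare letter $x$. If $S$ is infinite, take $x=1$, replace the kernel $g$ by $(1-s)g+s\mathbf 1_0$ on $[w]$, and choose $w$ by Lemma 2. Next, replace the current kernel $g$ by $(1-s)g+s\mathbf 1_x$ on $[zw]$, with $z$ long. This makes $p(x|zw)\ge s$. By Lemma 2, it changes the law and $p(x|w)$ arbitrarily little. The assertion follows.

Regular chains have $\Gamma(S)<1$. By Lemma 3, every neighborhood of $P$ thus contains regular chains attaining each value in $[\Gamma_P(S),1)$.

Let $Z$ be the closure in $\mathcal E$ of the regular chains. The sets $\{\Gamma(S)>1-1/j\}$ are open and dense in $Z$. By Baire's theorem, $\{\Gamma(S)=1\}$ is dense in $Z$. The function
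$$F(P)=\min\big(1,|f(\Gamma_P(S))-f(1)|\big)=\lim_nE_P\min\big(1,|h_n-f(1)|\big)$$
is a pointwise limit of continuous functions. It therefore has a point of continuity in $Z$, at which its value must be zero. Every neighborhood of that point contains laws attaining all values of $\Gamma(S)$ sufficiently close to $1$. Hence $f(t)\to f(1)$ as $t\uparrow1$. ∎

The next theorem gives the exact gap needed for a tolerant test. The test of [6] is the case $a=b=0$.

*Theorem 3:* Let $S$ be nonempty and $0\le a\le b<1$. There is a test of $\Gamma(S)\le a$ against $\Gamma(S)>b$ if and only if either $b\ge2a$, or $S$ is finite and $b>a$.

*Proof:* If $b\ge2a$, answer YES when $\hat\Gamma_n(S)\le2a+2n^{-1/4}$. If $S$ is finite and $b>a$, answer YES when $\hat\Gamma_n(S)\le(a+b)/2$. Both tests succeed by Theorem 1.

If $S$ is finite and $a=b>0$, a test would estimate the indicator of $\Gamma(S)>a$, contrary to Theorem 2.

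Suppose that $S$ is infinite, $b<2a$, and a test exists. Choose $\epsilon\in(b/2,\min(a,1/2))$. Choose $\delta$ and $\pi$ as in Proposition 1, with $\delta$ so small that
$$\epsilon+2\delta\le a,\qquad b<2\epsilon-3\delta.$$
Apply Lemma 4 to the class of Proposition 1, with $T_0=T_1=\{2\epsilon-3\delta\}$ and the events that the test says NO. We obtain a law in $\mathcal E$ for which the test almost surely says NO infinitely often. This law is in the closure of $\mathcal C$, so lower semicontinuity gives $\Gamma(S)\le a$. This is a contradiction. ∎

*Corollary 1:* Let $S$ be infinite and $c<2$. Suppose that $\liminf h_n\ge\Gamma(S)$ almost surely for every stationary ergodic Markov chain of finite order and full support. Then some stationary ergodic process of full support satisfies
$$\limsup h_n>c\,\Gamma(S)\quad\text{almost surely}.$$
Thus the factor two in (2) is optimal for every infinite $S$. In particular, for no infinite $S$ is the statistic of [6] a universally consistent estimator of $\Gamma(S)$.

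*Proof:* We may assume $c\ge1$. In Proposition 1 take $\epsilon=1/4$ and $\delta$ so small that
$$c(\epsilon+2\delta)<\kappa<2\epsilon-3\delta$$
for some $\kappa$. Apply Lemma 4 with $T_0=T_1=\{2\epsilon-3\delta\}$ and the events $\{h_n>\kappa\}$. The resulting law has $\Gamma(S)\le\epsilon+2\delta$ and $\limsup h_n\ge\kappa$ almost surely. ∎

## III. Appendix

We use the maximal Azuma–Hoeffding inequality [1], [3]. If $(Y_i)$ is adapted to $(\mathcal F_i)$ and takes values in $[0,1]$, then for $d>0$,
$$P\Big(\max_{j\le N}\sum_{i\le j}\big(Y_i-E(Y_i|\mathcal F_{i-1})\big)\ge d\;\Big|\;\mathcal F_0\Big)\le \exp(-2d^2/N).$$
The same bound holds for the opposite sign.

*Lemma 1:* Let the process be stationary and ergodic, let $n\ge4$, and put $\rho=n^{-1/4}$. With probability at least $1-2n^4\exp(-n^{1/4}/2)$, every frequent word $w$ and every letter $x$ satisfy
$$\underline p(x|w)-\rho\le\hat p_n(x|w)\le\overline p(x|w)+\rho.$$

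*Proof:* Fix $w$ with $p(w)>0$, and fix $x$. Whenever the observed string ends in $w$, the conditional probability of $x$ given that string lies between $\underline p(x|w)$ and $\overline p(x|w)$.

For the upper bound, condition on the sample up to the end of the first occurrence of $wx$, on the event that this happens by time $n$. Let $Y_1,Y_2,\dots$ indicate whether the later occurrences of $w$ are followed by $x$. If $N_n(w)=N\ge n^{3/4}$ and the upper bound fails, then for some $j<N$,
$$\sum_{i\le j}\big(Y_i-\overline p(x|w)\big)>N\rho-1\ge N\rho/2.$$
This has conditional probability at most $\exp(-N\rho^2/2)\le\exp(-n^{1/4}/2)$. There are at most $n$ values of $N$. The probabilities that $wx$ occurs by time $n$, summed over $w$ and $x$, total at most $n^2$, since this sum is the expected number of distinct nonempty subwords. The upper bound therefore fails with probability at most $n^3\exp(-n^{1/4}/2)$.

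The lower bound can fail only if $\underline p(x|w)>\rho$. For each $w$ there are at most $n$ such letters. Condition on the sample up to the end of the first occurrence of $w$, and apply the inequality to the letters following its first $N$ occurrences. The conditional probability of failure with $N_n(w)=N$ is at most $\exp(-2N\rho^2)$. Summing over $N$, $x$ and $w$ as before gives at most $n^4\exp(-2n^{1/4})$. ∎

*Lemma 2:* Let $P$ be a regular chain with kernel $g$, and let $w^{(1)},w^{(2)},\dots$ be distinct words. Suppose that the regular kernels $g_j$ satisfy (4) with a common constant, and that $g_j=g$ outside $[w^{(j)}]$. Then their chains satisfy $p_j(w^{(j)})\to0$ and $P_j\to P$.

*Proof:* The probability of a word under $P_j$ is at most the product of $\min(\lambda,C\pi(x))$ over its letters $x$. Only finitely many words make this product exceed a given positive number. Hence $p_j(w^{(j)})\to0$.

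The laws $P_j$ are tight, because their one-letter marginals are bounded by $C\pi$. If $|v|$ is at least the order of $g$, then
$$|p_j(vx)-p_j(v)g(x|v)|\le p_j(w^{(j)}).$$
Every limit point is therefore a stationary law with kernel $g$, and so equals $P$. ∎

*Lemma 3:* Let $P_0,P_1$ be regular chains of order at most $L$, and let $P_s$ be the $L$-th Markov approximation of $(1-s)P_0+sP_1$. Then $\Gamma_{P_s}(S)$ is continuous in $s\in[0,1]$. In particular, it takes every value between $\Gamma_{P_0}(S)$ and $\Gamma_{P_1}(S)$.

*Proof:* For $|v|\le L$, the vector $p_s(\cdot|v)$ is the average of $p_0(\cdot|v)$ and $p_1(\cdot|v)$, with weights proportional to $(1-s)p_0(v)$ and $sp_1(v)$. By (4), the ratio $p_1(v)/p_0(v)$ lies in $[C^{-2L},C^{2L}]$. So $p_s(\cdot|v)$ is Lipschitz in $s$, uniformly in $v$. For longer words, pass to the suffix of length $L$. ∎

*Lemma 4:* Suppose that $\mathcal C$ imitates $T_0$ and $T_1$. For $i=0,1$, let $E_n^i$ be events determined by $X_1,\dots,X_n$, whose probabilities tend to one under every regular chain with $\Gamma(S)\in T_i$. Then there is a law $P\in\mathcal E$, in the closure of $\mathcal C$, such that for each $i$ we have $\limsup_nP(E_n^i)=1$, and almost surely $E_n^i$ occurs infinitely often.

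*Proof:* Fix a complete compatible metric on $\mathcal E$. Start with any $P_0\in\mathcal C$, $U_0=\mathcal E$ and $n_0=0$.

At stage $k\ge1$, let $i\in\{0,1\}$ have the parity of $k$. Apply Definition 3 to $T_i$, $P_{k-1}$, $U_{k-1}$ and $\eta=2^{-k-2}$, obtaining $P'$. Choose $n_k>n_{k-1}$ with $P'(E^i_{n_k})>1-\eta$. Let $P_k\in\mathcal C\cap U_{k-1}$ satisfy $\|P_k-P'\|_{n_k}\le\eta$. There is an open neighborhood $U_k$ of $P_k$, with diameter at most $2^{-k}$ and closure contained in $U_{k-1}$, on which
$$R(E^i_{n_k})>1-2^{-k}.$$
By completeness, the $P_k$ converge to a law $P\in\bigcap_kU_k$. The displayed inequalities and the Borel–Cantelli lemma give the conclusions. ∎
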